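\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{An Elementary Analysis of the Bit-Exchange Protocol for Classification in a Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Node $i$ of a network with $n\geq 2$ nodes observes $X_i$, where $X_1,\ldots,X_n$ are independent and uniform on $[0,1)$. The nodes must decide whether $\sum_i h_iX_i\geq a$, where $m$ of the weights $h_i$ are $+1$ and the rest are $-1$. Vaishampayan's main result on the bit-exchange protocol for this problem is that its mean stopping time $\bar T$ is logarithmic in $n$ if $\gamma=1/2+(a-m)/n$ vanishes, and bounded for fixed $\gamma\neq 0$. We prove this using only a parity argument and Chebyshev's inequality. For every $n\geq2$, the difference $\bar T-\frac12\log_2 n$ lies in $[-1/2,3]$ if $\gamma=0$, and $\bar T\leq\log_2(1/|\gamma|)+4$ if $0<|\gamma|\leq 1/2$. For fixed $\gamma$, the same estimates justify the Gaussian approximation of $\bar T$ without the Berry--Esseen theorem. We also give a direct proof of the four-bit lower bound for $n=2$, $\gamma=0$, and show that deterministic zero-error protocols need at least $\frac n2\log_2(3n)$ bits on average when $\gamma=0$.
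\end{abstract}

\section{Introduction}

We revisit the bit-exchange protocol of Vaishampayan~\cite{V19}, in which $n$ sensor nodes evaluate a linear classifier with weights $\pm1$ by disclosing independent, uniformly distributed observations, one binary digit per round. The main result of~\cite{V19} describes how the mean number of rounds grows with $n$. We give a short, self-contained proof, with smaller constants and with bounds that hold for every $n\geq2$. The proof rests on one fact: each round reduces the largest point mass of the state of the protocol by a factor of at least two.

Sec.~\ref{sec:previous} compares the argument with earlier work and Sec.~\ref{sec:setup} fixes notation. The main result is proved in Sec.~\ref{sec:protocol}, as Thms.~\ref{thm:main} and~\ref{thm:gauss}. Sec.~\ref{sec:converse}, which is not needed for that proof, gives lower bounds on the sum rate, and Sec.~\ref{sec:summary} concludes.

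\section{Background}
\label{sec:previous}

The cost measure is average-case communication complexity~\cite{Yao79,OE90}. Threshold functions of distributed integers have also been studied under worst-case measures~\cite{Nisan93,Viola13}.

The analysis in~\cite{V19} replaces the probability of continuing past round $k$ by a Gaussian probability. It sums the resulting error functions in three ranges of a parameter $\gamma$, and then bounds the total replacement error. That last step uses the Berry--Esseen theorem together with a bound $O(2^{-k}\sqrt n)$ on the true probability, which is stated there without proof. We prove this bound first, and find that together with a variance calculation it already determines the growth of the mean stopping time. The Gaussian approximation becomes a consequence of these estimates. The reflection of the inputs and the threshold recursion below are taken from~\cite{V19}, but no result of that paper is assumed.

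The bound on point masses is itself known, and we claim no novelty for it. Let $c_{\ell,n}$ be the largest point mass of a sum of $n$ independent variables uniform on $\{0,\ldots,\ell-1\}$. Bretagnolle~\cite{Bret04} showed that $c_{\ell,n}\leq(2/\ell)c_{2,n}$ for $\ell\geq2$, as reported in~\cite[Remark (b)]{MR07}, and Mattner and Roos~\cite{MR07} obtained an asymptotically sharp bound by Fourier analysis. We need only $\ell=2^k$, for which parity suffices. For general monotone boundaries, Langevin and Waese-Perlman~\cite{LW25} bound the probability of continuing by $n2^{-k}$.

The four-bit lower bound is obtained in~\cite{V17,V19} by majorization and self-similarity of an optimal partition. Our proof averages the logarithm of the distance to the boundary. A related quantity, the erosion entropy, is used by Li and El Gamal~\cite{LE16} to bound the entropy of dyadic decompositions.

\section{Problem Setup}
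\label{sec:setup}

Let $n\geq2$, and let $\bX=(X_1,\ldots,X_n)$ have independent components, uniform on $[0,1)$. Of the weights $h_i\in\{-1,+1\}$, exactly $m$ are positive. The class label $f(\bX)$ is $1$ if $\sum_ih_iX_i\geq a$ and $0$ otherwise.

Put $Y_i=X_i$ if $h_i=+1$ and $Y_i=1-X_i$ if $h_i=-1$, and let
\begin{equation}
S:=\sum_{i=1}^nY_i,\quad t:=a+n-m,\quad \gamma:=\frac tn-\frac12 .
\end{equation}
The $Y_i$ are again independent and uniform, and $f(\bX)=1$ exactly when $S\geq t$. The parameter $\gamma$ is that of~\cite{V19}. We take $|\gamma|\leq1/2$, since otherwise $f$ is constant. The threshold $a$ need not be an integer.

\section{The Bit-Exchange Protocol}
\label{sec:protocol}

Let $X_i=\sum_{l\geq1}b(i,l)2^{-l}$ be the binary expansion of $X_i$. In round $k\geq1$, every node $i$ sends $b(i,k)$ to a leader, which forms
\[
Z(k):=\sum_{l=1}^k2^{-l}\sum_{i=1}^nh_ib(i,l).
\]
The leader asks for another round if
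\begin{equation}
a-m2^{-k}<Z(k)<a+(n-m)2^{-k}.
\label{eq:continue}
\end{equation}
Otherwise the unseen digits cannot affect the label, and the leader announces it. Let $T\geq1$ be the number of rounds and let $p_k:=\Pr[T>k]$. Then $p_0=1$ and
\[
\bar T:=E[T]=\sum_{k\geq0}p_k .
\]
With one ternary reply per node per round, the sum rate is $R_{sum}=n(1+\log_23)\bar T$.

\subsection{A Recursion for the Threshold}

Let $D_l:=n-m+\sum_ih_ib(i,l)$, which is the sum of the $l$th digits of $Y_1,\ldots,Y_n$. The $D_l$ are independent and Binomial$(n,1/2)$. Define
\begin{equation}
V_0:=t,\qquad V_k:=2V_{k-1}-D_k,\quad k\geq1 .
\label{eq:recursion}
\end{equation}
Thus $V_k=2^kt-\sum_{l=1}^k2^{k-l}D_l$, and so
\begin{equation}
E[V_k]=\frac n2+2^kn\gamma,\qquad \Var V_k=\frac{n(4^k-1)}{12}.
\label{eq:moments}
\end{equation}
Since $V_k=2^k(a-Z(k))+n-m$, condition~\eqref{eq:continue} reads $0<V_k<n$. Because $0\leq D_k\leq n$, the recursion never returns to $(0,n)$ once it is outside. Hence
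\begin{equation}
p_k=\Pr[0<V_k<n],\qquad k\geq1 .
\label{eq:pk}
\end{equation}

\begin{lemma}
\label{lem:parity}
For $k\geq1$, $p_k\leq2^{1-k}\sqrt n$.
\end{lemma}

\begin{proof}
Let $M_k:=\max_v\Pr[V_k=v]$. By~\eqref{eq:recursion},
\[
\Pr[V_k=v]=\sum_d\Pr[D_k=d]\,\Pr\Big[V_{k-1}=\frac{v+d}2\Big].
\]
The values of $V_{k-1}$ differ by integers, so only $d$ of one parity contribute. Each parity of $D_k$ has probability $1/2$, and therefore $M_k\leq M_{k-1}/2$. The central binomial probability $M_1$ satisfies
\[
M_1^2=\prod_{j=1}^{\lceil n/2\rceil}\Big(\frac{2j-1}{2j}\Big)^2
\leq\prod_{j=1}^{\lceil n/2\rceil}\frac{2j-1}{2j+1}\leq\frac1n .
\]
At most $n$ values of $V_k$ lie in $(0,n)$, so $p_k\leq nM_k\leq2^{1-k}\sqrt n$.
\end{proof}

\subsection{Exact Analysis}

The linear system of~\cite[Thm.~1]{V19} can be read off at this point, although we do not use it later. For $v,v'\in\{1,\ldots,n-1\}$ let $\mathbf Q(v,v'):=\Pr[D_1=2v-v']$. If $t\in\{1,\ldots,n-1\}$, then by~\eqref{eq:recursion} $p_k$ is entry $t$ of $\mathbf Q^k\mathbf 1$. So the vector of mean stopping times is $\bar{\mathbf T}=\sum_{k\geq0}\mathbf Q^k\mathbf 1$. It is finite by Lemma~\ref{lem:parity}, and satisfies $(\mathbf I-\mathbf Q)\bar{\mathbf T}=\mathbf 1$.

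\subsection{Growth of $\bar T$}

\begin{theorem}
\label{thm:main}
For every $n\geq2$ the following hold.
\begin{enumerate}
\item[(a)] If $|\gamma|\leq1/2$, then $\bar T\leq\frac12\log_2n+3$.
\item[(b)] If $\gamma=0$, then $\bar T\geq\frac12\log_2n-\frac12$.
\item[(c)] If $0<|\gamma|\leq1/2$, then $\bar T\leq\log_2(1/|\gamma|)+4$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $\frac12\log_2n=r+\theta$, with $r$ an integer and $0\leq\theta<1$.

(a) Use $p_k\leq1$ for $k\leq r+1$ and Lemma~\ref{lem:parity} for the other terms. This gives $\bar T\leq r+2+2^\theta\leq r+\theta+3$.

(b) The mean of $V_k$ is the midpoint of $(0,n)$, so by Chebyshev's inequality
\begin{equation}
1-p_k\leq\frac{4^k}{3n}.
\label{eq:early}
\end{equation}
Summing over $0\leq k\leq r$ and using $4^r\leq n$ gives $\bar T\geq r+1-4/9$.

(c) Let $k\geq K:=\lceil\log_2(1/|\gamma|)\rceil$. The mean of $V_k$ is then at distance at least $2^{k-1}n|\gamma|$ from $(0,n)$, so Chebyshev's inequality gives $p_k\leq1/(3n\gamma^2)$. Multiplying by the square of the bound in Lemma~\ref{lem:parity} cancels $n$:
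\begin{equation}
p_k^3\leq\frac{4}{3\cdot4^k\gamma^2}\leq\frac43\,4^{K-k}.
\label{eq:late}
\end{equation}
Hence $\bar T\leq K+(4/3)^{1/3}/(1-4^{-1/3})<K+3$.
\end{proof}

\subsection{The Gaussian Approximation}

Let $G_k$ be Gaussian with the mean and variance in~\eqref{eq:moments}. Put $A_k:=\Pr[0<G_k<n]$ for $k\geq1$, and $A_0:=1$. In the notation of~\cite{V19}, $A_k=A(n,k,\gamma)$ and $p_k-A_k=\epsilon(n,k,\gamma)$.

For $k\geq1$ we have $\Var G_k\geq4^kn/16$, so the density of $G_k$ is at most $2^{1-k}/\sqrt n$. Thus Lemma~\ref{lem:parity} holds for $A_k$ as well. The proof of Thm.~\ref{thm:main} used only that lemma and~\eqref{eq:moments}. Hence \eqref{eq:early} and~\eqref{eq:late} hold for $A_k$, and Thm.~\ref{thm:main} holds with $\sum_{k\geq0}A_k$ in place of $\bar T$.

These bounds allow limits to be taken term by term. We need only the classical central limit theorem (CLT): for a fixed iid sequence with finite positive variance, the standardized partial sums converge in distribution to $N(0,1)$. Recall that convergence in distribution to a continuous law is uniform over intervals.

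\begin{theorem}
\label{thm:gauss}
Fix $\gamma\in[-1/2,1/2]$. Then
\begin{equation}
\lim_{n\to\infty}\sum_{k\geq1}|p_k-A_k|=0 .
\label{eq:error}
\end{equation}
If $\gamma\neq0$, let $\kappa$ be the number of integers $k\geq1$ with $2^k|\gamma|<1/2$. Then
\begin{equation}
\lim_{n\to\infty}\bar T=
\begin{cases}
\kappa+3/2,&|\gamma|\in\{1/4,1/8,1/16,\ldots\},\\
\kappa+1,&\text{otherwise.}
\end{cases}
\label{eq:limit}
\end{equation}
\end{theorem}

\begin{proof}
Let $\gamma\neq0$. For fixed $k\geq1$, $2^kt-V_k$ is a sum of $n$ iid variables uniform on $\{0,\ldots,2^k-1\}$. By~\eqref{eq:moments} and the CLT, both $p_k$ and $A_k$ tend to $1$, $1/2$ or $0$, according as $2^k|\gamma|$ is less than, equal to or greater than $1/2$. The bound~\eqref{eq:late} does not involve $n$, so dominated convergence gives \eqref{eq:error} and~\eqref{eq:limit}.

Let $\gamma=0$, and write $k=r+j$ with $r=\lfloor\frac12\log_2n\rfloor$. By~\eqref{eq:early} and Lemma~\ref{lem:parity},
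\[
|p_k-A_k|\leq\min(4^j,2^{2-j}),
\]
which is summable over $j\in\mathbb Z$. So it suffices to show that $p_k-A_k\to0$ for each fixed $j$. Now $2^{-k}V_k$ equals $t-S$ plus the $n$ errors made in truncating the $Y_i$ to $k$ digits, and these errors are independent and uniform on $[0,2^{-k}]$. Thus $\sqrt{12/n}\,2^{-k}(V_k-n/2)$ differs from $\sqrt{12/n}\,(n/2-S)$ by a centered variable of variance $4^{-k}\to0$. By the CLT for $S$, it converges in distribution to $N(0,1)$. The same normalization of $G_k$ has the same limit, so $p_k-A_k\to0$.
\end{proof}

\begin{remark}
These theorems contain the statements of~\cite[Sec.~IV-C]{V19}. Eq.~\eqref{eq:error} implies Thm.~2 of that paper. For $\gamma=0$, the bound given there on $\sum_{k\geq0}A_k$, and up to $o(1)$ on $\bar T$, is
\[
1+\frac12\log_2\Big(\frac{6n}\pi+1\Big)+\sqrt{\frac3{1+\pi/(6n)}}.
\]
For $n\geq2$ the last two terms exceed $\frac12\log_2n+0.46$ and $1.54$ respectively, so Thm.~\ref{thm:main}(a) is stronger. For $0<\gamma\leq1/2$ the bound given there is $\kappa+2+o(1)$, which \eqref{eq:error} and~\eqref{eq:limit} improve. Eq.~\eqref{eq:limit} also identifies the exceptions to the remark in~\cite{V19} that the limiting value is an integer. The Berry--Esseen argument does offer a rate $O(\log n/\sqrt n)$ in~\eqref{eq:error}, which is not part of the theorem stated there and which our argument does not give.
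\end{remark}

\section{Lower Bounds on the Sum Rate}
\label{sec:converse}

We work with $\bY=(Y_1,\ldots,Y_n)$ and write $|\cdot|$ for the Lebesgue measure of a set. A \emph{zero-error partition} is a countable partition of $[0,1]^n$, up to a null set, into measurable product sets $C=C_1\times\cdots\times C_n$ of positive measure, on each of which $S-t$ has constant sign almost everywhere. Its entropy is
\[
H:=\sum_C|C|\log_2(1/|C|).
\]
Consider a deterministic protocol that stops almost surely, and whose transcripts are prefix-free and determine $f$. The inputs with a given transcript form a product set~\cite{KN97}. So the protocol induces a zero-error partition, and by Kraft's inequality its sum rate is at least $H$. As in~\cite{V19}, we bound $H$.

\begin{lemma}
\label{lem:cell}
Let $C$ be a cell of a zero-error partition, and let $w_i:=|C_i|$. Conditionally on $\bY\in C$, there are iid variables $U_i$, uniform on $[0,1]$, with $|S-t|\geq\sum_iw_iU_i$ almost surely.
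\end{lemma}

\begin{proof}
By symmetry, suppose that $S\geq t$ almost everywhere on $C$. If $u_i$ is the essential infimum of $C_i$, then $\sum_iu_i\geq t$. The variables $U_i:=|C_i\cap[0,Y_i]|/w_i$ are conditionally independent and uniform, and $w_iU_i\leq Y_i-u_i$ almost surely. Sum over $i$.
\end{proof}

\subsection{The Case $n=2$, $\gamma=0$}

The following is~\cite[Thm.~4]{V19}.

\begin{theorem}
For $n=2$ and $\gamma=0$, every zero-error partition has $H\geq4$.
\end{theorem}

\begin{proof}
Let $g(s):=-s^{-1}\ln(1-s)=\sum_{j\geq0}s^j/(j+1)$. This function is convex on $(0,1)$, so $g(s)+g(1-s)\geq2g(1/2)=4\ln2$. For a cell $C$, put $w=w_1+w_2$ and $s=w_1/w$. Integrating twice,
\begin{align*}
&2E[\ln(w_1U_1+w_2U_2)]\\
&\qquad=\frac{w^2\ln w-w_1^2\ln w_1-w_2^2\ln w_2}{w_1w_2}-3\\
&\qquad=\ln(w_1w_2)+g(s)+g(1-s)-3 .
\end{align*}
Lemma~\ref{lem:cell} therefore gives
\[
2E\big[\ln|S-t|\,\big|\,\bY\in C\big]\geq\ln|C|+4\ln2-3 .
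\]
Average over the cells. Since $|S-t|$ has density $2(1-x)$ on $[0,1]$, the left side averages to $4\int_0^1(1-x)\ln x\,dx=-3$. The right side averages to $(4-H)\ln2-3$.
\end{proof}

\subsection{General $n$}

For $\gamma=0$, the bound $H\geq n$ is obtained in~\cite{V19} from the volume of the largest cell. Bounding the volume of every cell in terms of its mean distance from the boundary gains a factor of order $\log n$.

\begin{theorem}
\label{thm:converse}
For $n\geq2$, every zero-error partition satisfies
\[
H\geq-\frac n2\log_2\Big(4\gamma^2+\frac1{3n}\Big).
\]
In particular, $H\geq\frac n2\log_2(3n)$ when $\gamma=0$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:cell} and the inequality of arithmetic and geometric means,
\[
E\big[|S-t|\,\big|\,\bY\in C\big]\geq\frac12\sum_iw_i\geq\frac n2|C|^{1/n}.
\]
Average over the cells. Jensen's inequality and $E[(S-t)^2]=n^2\gamma^2+n/12$ give
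\begin{align*}
2^{-H/n}&\leq\sum_C|C|\,|C|^{1/n}\\
&\leq\frac2nE|S-t|\leq\sqrt{4\gamma^2+\frac1{3n}}.\qedhere
\end{align*}
\end{proof}

\begin{remark}
The cells of the bit-exchange protocol are cubes of side $2^{-T}$, so its partition has $H=n\bar T$. For $\gamma=0$, Thms.~\ref{thm:main} and~\ref{thm:converse} thus show that the least possible entropy is $\frac n2\log_2n+O(n)$. They also show that $R_{sum}$ is within a factor $1+\log_23+o(1)$ of the best sum rate among the protocols considered in this section. This closes the $\log n$ gap left open in~\cite{V19}.
\end{remark}

\section{Summary and Conclusions}
\label{sec:summary}

For independent uniform inputs and weights $\pm1$, parity and Chebyshev's inequality show that the mean stopping time of the bit-exchange protocol is $\frac12\log_2n+O(1)$ when $\gamma=0$, and is bounded for fixed $\gamma\neq0$. For fixed $\gamma$, the Gaussian approximation then follows from the classical central limit theorem by dominated convergence. When $\gamma=0$, the sum rate of the protocol has the optimal order, $n\log n$, among deterministic zero-error protocols. We have not considered protocols that are allowed to err, such as the one-way protocols of~\cite{V19}.

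\end{document}
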